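# Statistical and Computational Limits of Covariate Adjustment for Nonparanormal Partial Correlation

Claude

*Autonomous unpublished manuscript*

**Summary:** Rank methods estimate nonparanormal (NPN) partial correlations at Gaussian rates, and adjusting Gaussian data for $m$ covariates costs only $m$ degrees of freedom. We show that unknown margins and covariate adjustment together carry a much larger cost. Consider $n$ responses of dimension $p\ge3$ that are linear in $m$ Gaussian covariates. The errors are independent of the covariates and NPN, with arbitrary continuous margins and a latent precision matrix of bounded $\ell_1$ norm. For $m\le n^{1-\delta}$ and $\log p\le n^{1/2}$, the minimax risk for the partial correlations in maximum norm is $\{\log(p)/n\}^{1/2}+(m/n)^2$, up to powers of $\log n$ in the second term. A polynomial-time estimator attains $\{\log(p)/n\}^{1/2}+m/n$. For $p$ polynomial in $n$, no polynomial-time estimator improves the term $m/n$ by a power of $n$, unless worst-case lattice problems can be approximated within polynomial factors in quantum polynomial time. For fixed $p$, root-$n$ estimation therefore ends near $n^{3/4}$ covariates and, under this hardness assumption, becomes intractable near $n^{1/2}$.

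**Key words:** Computational lower bound; covariate adjustment; minimax rate; nonparanormal model; partial correlation.

## 1. Introduction

Networks of genes or brain regions are often built from partial correlations. The measurements are first adjusted for covariates such as age, medical history or genetic markers, because a covariate that acts on two variables creates a spurious link between them. Modern studies record many covariates, so it matters how many can be removed before the estimated network deteriorates.

For Gaussian data the answer is classical. Least squares residuals from $n$ observations and $m$ covariates yield sample correlations distributed like those from $n-m$ observations (Fisher, 1924). The root-$n$ rate survives even when $m$ is proportional to $n$. Chen et al. (2016) treated sparse effects of more than $n$ covariates in the Gaussian graphical model.

The nonparanormal (NPN) model of Liu et al. (2009) requires normality only after unknown monotone transformations of the variables. Without covariates, this flexibility is essentially free. The Gaussian information bound is attainable in fixed dimension (Klaassen and Wellner, 1997; Hoff et al., 2014). Gaussian rates are attainable in high dimension (Liu et al., 2012; Xue and Zou, 2012; Barber and Kolar, 2018; Zhao, 2026).

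Hu and Qiu (2023) developed a fast test for NPN partial correlations. They proposed applying it to the ranks of residuals from a regression on many covariates, and left the analysis open. The theory of residual ranks gives sufficient conditions, including regular marginal densities, under which residuals can replace the true errors (Zhao et al., 2020; Omelka et al., 2021). It does not say how many covariates the model can tolerate, or whether a fast procedure can reach that limit.

We answer both questions for Gaussian covariates that are independent of the errors, when the latent precision matrix has bounded $\ell_1$ norm. For a fixed number $p\ge 3$ of responses, the results are as follows.

| Errors | Estimators | Best worst-case risk | Root-$n$ rate holds up to |
|---|---|---|---|
| Gaussian (classical) | all | $(n-m)^{-1/2}$ | $m\asymp n$ |
| NPN | all | $n^{-1/2}+(m/n)^2$ | $m\approx n^{3/4}$ |
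| NPN | polynomial time | $n^{-1/2}+m/n$ | $m\approx n^{1/2}$ |

The last two rows concern $m\le n^{1-\delta}$. The second row is unconditional and exact up to logarithms. The third is exact up to arbitrarily small powers of $n$, and its lower bound rests on a standard assumption of lattice cryptography. The lower bounds apply to the test of a single edge, even when every transformation has derivative between $0.9$ and $1.1$.

Both limits come from one mechanism. A fine periodic ripple in a marginal transformation leaves the NPN graph unchanged. To an observer who cannot resolve it, however, the ripple looks like independent measurement error, which does change the graph. Without covariates, ranking removes the ripple. With covariates, the observer must first learn the covariate effect modulo the period of the ripple. This is impossible when the ripple is faint, and is a cryptographic problem when it is strong.

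Section 2 sets up the model, Section 3 constructs the estimators, and Section 4 states the results. Section 5 discusses their scope. Proofs are in the Supporting Information.

## 2. Preliminary and Model

We write $|\cdot|_q$ for the $\ell_q$ norm of a vector, $|\mathbf A|_\infty$ for the largest absolute entry of a matrix, and $\|\cdot\|_q$ for the $L^q(\mathbb R)$ norm. The standard normal distribution function is $\Phi$, the $N(0,s)$ density is $\varphi_s$, and $\varphi=\varphi_1$. The bivariate Gaussian copula with correlation $r$ is $\mathcal C_r$.

We observe $n$ independent copies $(\mathbf W_i,\mathbf Z_i)\in\mathbb R^m\times\mathbb R^p$ from the model
$$Z_{ij}=\mathbf W_i^{\rm T}\boldsymbol\phi_j+U_{ij},\qquad j=1,\dots,p. \tag{2.1}$$
The coefficients $\boldsymbol\phi_j\in\mathbb R^m$ are unrestricted, and intercepts are absorbed in the errors. The error $U_{ij}$ has an unknown continuous distribution function $F_j$. No density or moment is assumed. With $h_j=\Phi^{-1}\circ F_j$, the vector $(h_1(U_{i1}),\dots,h_p(U_{ip}))$ is $N(\mathbf 0,\boldsymbol\Sigma)$, where $\boldsymbol\Sigma=(\sigma_{jl})$ is a correlation matrix.

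Let $\boldsymbol\Omega=(\omega_{jl})=\boldsymbol\Sigma^{-1}$. The target is the matrix $\boldsymbol\Psi$ with unit diagonal and off-diagonal entries
$$\rho_{jl}=-\omega_{jl}(\omega_{jj}\omega_{ll})^{-1/2}. \tag{2.2}$$
When $\mathbf U_i$ is independent of $\mathbf W_i$, the hypothesis $\rho_{jl}=0$ says that $Z_{ij}$ and $Z_{il}$ are independent given the covariates and the other responses.

## 3. Method

We construct a polynomial-time estimator $\widetilde{\boldsymbol\Psi}$ and a more accurate estimator $\widehat{\boldsymbol\Psi}$ that uses exhaustive search. The sample is divided into three consecutive parts of size $N=\lfloor n/3\rfloor$.

### 3.1 *Fitting the covariate effects*

For $\widetilde{\boldsymbol\Psi}$, we apply least absolute deviations to differences of disjoint pairs in the first part:
$$\widetilde{\boldsymbol\phi}_j\in\arg\min_{\mathbf b}\sum_{i\le N/2}\big|Z_{2i,j}-Z_{2i-1,j}-(\mathbf W_{2i}-\mathbf W_{2i-1})^{\rm T}\mathbf b\big|. \tag{3.3}$$

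For $\widehat{\boldsymbol\Psi}$, we first ensure that $m\ge n^{1/2}$ by appending independent standard normal covariates, if necessary, until there are $\lceil n^{1/2}\rceil$. Within one part of the sample, let $P_N^{\pm}(\mathbf b,\mathbf v,A)$ be the proportion of observations with $Z_{ij}-\mathbf W_i^{\rm T}\mathbf b\in A$ and $\pm\mathbf W_i^{\rm T}\mathbf v>0$. We minimize
$$T(\mathbf b)=\max_{\mathbf v,A}\big|P_N^+(\mathbf b,\mathbf v,A)^{1/2}-P_N^-(\mathbf b,\mathbf v,A)^{1/2}\big|, \tag{3.4}$$
where $\mathbf v\in\mathbb R^m$ and $A$ ranges over unions of at most $m$ intervals. The minimum is attained because $T$ takes finitely many values.

Ties are broken equivariantly. Let $\mathcal A(\mathbf W,\mathbf z)$ be a measurable rule that returns a minimizer for design $\mathbf W$ and response $\mathbf z$. Let $\mathbf b^{\rm LS}$ be the least squares coefficient, and let $\mathbf G=(\mathbf W^{\rm T}\mathbf W)^{-1/2}\mathbf O$ for an independent, uniformly distributed orthogonal matrix $\mathbf O$. We use the minimizer
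$$\mathbf b^{\rm LS}+\mathbf G\,\mathcal A(\mathbf W\mathbf G,\mathbf z-\mathbf W\mathbf b^{\rm LS}).$$
The first two parts of the sample give fits $\widehat{\boldsymbol\phi}{}_j^{(1)}$ and $\widehat{\boldsymbol\phi}{}_j^{(2)}$, with average $\bar{\boldsymbol\phi}_j$.

### 3.2 *Estimating the partial correlations*

We describe the estimate of $\sigma_{12}$; other pairs are treated alike. For $\mathbf b=(\mathbf b_1,\mathbf b_2)$, form the residuals $Z_{ij}-\mathbf W_i^{\rm T}\mathbf b_j$ in the third part. Let $\widehat H^{\mathbf b}$ be their joint empirical distribution function, with margins $\widehat F_j^{\mathbf b}$.

Let $g$ be the density proportional to $x^5(1-x)^5$ on $[0,1]$, and put $g_j(x)=g\{(x-q_j)/\ell_j\}/\ell_j$. Here $[q_j,q_j+\ell_j]$ is the sample interquartile interval of the third-part residuals, computed with $\widetilde{\boldsymbol\phi}_j$ for $\widetilde{\boldsymbol\Psi}$ and with $\bar{\boldsymbol\phi}_j$ for $\widehat{\boldsymbol\Psi}$. Define
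$$M(r;\mathbf b)=\iint\Big[\widehat H^{\mathbf b}(x_1,x_2)-\mathcal C_r\{\widehat F_1^{\mathbf b}(x_1),\widehat F_2^{\mathbf b}(x_2)\}\Big]g_1(x_1)g_2(x_2)\,dx_1dx_2 \tag{3.5}$$
and its jackknife version
$$M_{\rm J}(r)=2M(r;\bar{\boldsymbol\phi})-\tfrac12M(r;\widehat{\boldsymbol\phi}{}^{(1)})-\tfrac12M(r;\widehat{\boldsymbol\phi}{}^{(2)}). \tag{3.6}$$

Let $K$ be the bound in Condition 2 below. The estimates $\widetilde\sigma_{12}$ and $\widehat\sigma_{12}$ minimize $|M(r;\widetilde{\boldsymbol\phi})|$ and $|M_{\rm J}(r)|$, respectively, over $|r|\le1-1/K$. Given $\widehat{\boldsymbol\Sigma}=(\widehat\sigma_{jl})$ with unit diagonal, we estimate the $j$th column of $\boldsymbol\Omega$ by
$$\widehat{\boldsymbol\omega}_j\in\arg\min_{|\boldsymbol\omega|_1\le K}|\widehat{\boldsymbol\Sigma}\boldsymbol\omega-\mathbf e_j|_\infty, \tag{3.7}$$
where $\mathbf e_j$ is the $j$th unit vector. Substituting in (2.2), with $\widehat\omega_{jj}$ replaced by $\max(\widehat\omega_{jj},1)$, gives $\widehat{\boldsymbol\Psi}$. The same steps applied to $\widetilde{\boldsymbol\Sigma}$ give $\widetilde{\boldsymbol\Psi}$.

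Both (3.3) and (3.7) are linear programs, and (3.5) is a sum of $O(n^2)$ terms that is monotone in $r$. Hence $\widetilde{\boldsymbol\Psi}$ is computable in polynomial time.

### 3.3 *Connections to the existing methods*

Criterion (3.4) is a minimum distance from independence, in the spirit of Brown and Wegkamp (2002). The analysis of (3.3) follows the usual argument for regression with oblivious noise (d'Orsi et al., 2021). Equation (3.5) averages the tetrachoric estimating equation over thresholds, and (3.7) is a variant of CLIME (Cai et al., 2011).

The correction (3.6) is the half-sample jackknife of Quenouille (1949), and it acts like the extrapolation step of Cook and Stefanski (1994). Cattaneo et al. (2019) used a jackknife to remove a bias of order $m/n$ from smooth two-step estimators. Our margins need not be smooth, so the regularity that the jackknife requires has to come from the first stage. Compton and Schramm (2026) study computational limits of adapting to an unknown noise law when the regression coefficient is the target. Here that coefficient is a nuisance parameter.

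Our lower bounds start from the continuous learning with errors (CLWE) problem of Bruna et al. (2021), which Song et al. (2021) used to show that periodic neurons are hard to learn. We borrow the Gaussian decomposition used to simulate hints about a secret (Brakerski and Döttling, 2020; Kim et al., 2023), and rejection sampling from a signed kernel (Lou et al., 2024). The resemblance between fine rounding and independent noise goes back to Sheppard (1898).

## 4. Theory

Throughout, $n$ is sufficiently large. The positive constants $c$ and $C$ may change between occurrences. They depend only on $K$ and, where these appear, on $\delta$ and $\alpha$.

**CONDITION 1:** $\mathbf W_i\sim N(\mathbf 0,\boldsymbol\Gamma)$ for an unknown nonsingular $\boldsymbol\Gamma$, and $\mathbf W_i$ is independent of $\mathbf U_i$.

**CONDITION 2:** Every column of $\boldsymbol\Omega$ has $\ell_1$ norm at most a known constant $K\ge4$. Also $p\ge3$ and $\log p\le n^{1/2}$.

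Condition 2 implies $|\sigma_{jl}|\le1-1/K$ for $j\ne l$. Let $\mathcal P$ be the set of all laws (2.1) satisfying both conditions. The risk of an estimator $\check{\boldsymbol\Psi}$ is
$$\mathcal R(\check{\boldsymbol\Psi})=\sup_{\mathcal P}{\rm E}|\check{\boldsymbol\Psi}-\boldsymbol\Psi|_\infty .$$

Since the margins are arbitrary, the first stage has no uniform rate in the usual sense. We show instead that its error falls below the scale at which the margin becomes irregular. Fix $j$, write $F=F_j$, and let $f_s$ be the density of $F*N(0,s)$.

**PROPOSITION 1:** *Assume Condition 1 and let $1\le t\le3n^{1/2}$.*

*(a) Let $m\le cn$ and $\epsilon=\{(m+t)/n\}^{1/2}$. There is a number $\lambda>0$ with*
$$\sum_{k\in\mathbb Z}\{F(k\lambda+\lambda)-F(k\lambda)\}^2\le C\epsilon \tag{4.8}$$
*such that $|\boldsymbol\Gamma^{1/2}(\widetilde{\boldsymbol\phi}_j-\boldsymbol\phi_j)|_2\le\lambda$ with probability at least $1-Ce^{-t}$.*

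*(b) Let $n^{1/2}\le m\le n/\log^2n$ and $\epsilon=\{m\log(n)/n\}^{1/2}$. The vector $\boldsymbol\Gamma^{1/2}(\widehat{\boldsymbol\phi}{}_j^{(1)}-\boldsymbol\phi_j)$ has a rotation invariant law. With probability at least $1-Ce^{-t}$, its Euclidean norm $\lambda$ satisfies*
$$\sup_x\{F(x+\lambda)-F(x)\}\le C\epsilon, \tag{4.9}$$
$$\int_0^{\lambda^2}s\|f_s'\|_2^2\,ds\le C\lambda(\epsilon^3\log n+1/m). \tag{4.10}$$

Inequality (4.8) bounds the bias of (3.5) by $C\epsilon^2$. Inequalities (4.9) and (4.10) make that bias nearly quadratic in the first-stage error, so that the jackknife cancels it.

**THEOREM 1:** *Under Conditions 1 and 2, if $m\le cn$, the polynomial-time estimator satisfies*
$$\mathcal R(\widetilde{\boldsymbol\Psi})\le C\big[\{\log(p)/n\}^{1/2}+m/n\big].$$

**THEOREM 2:** *Under Conditions 1 and 2, if $m\le n/\log^2n$, then*
$$\mathcal R(\widehat{\boldsymbol\Psi})\le C\big[\{\log(p)/n\}^{1/2}+(m/n)^2\log^3n\big].$$

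The lower bounds concern the test of one edge. We use the following subsets of $\mathcal P$, all with $\boldsymbol\Gamma=\mathbf I$.

- The null class $\mathcal N$ has $\rho_{12}=0$ and $\|h_j'-1\|_\infty\le1/10$ for all $j$.
- For an integer $\alpha\ge2$, the subclass $\mathcal N_\alpha$ also has $\|h_j^{(k)}\|_\infty\le1$ for $2\le k\le\alpha$.
- The alternative class $\mathcal G(r)$ has exactly Gaussian errors and $\rho_{12}\ge r$.

The *total error* of a test is its largest type I error plus its largest type II error.

Both lower bounds use the following *phase problem*, with parameters $a\in(0,1]$ and $\gamma\ge1$. The data are $n$ pairs $(\mathbf W_i,y_i)$ with independent $\mathbf W_i\sim N(\mathbf 0,\mathbf I_m)$. In the *uniform case*, the $y_i$ are independent uniform variables on $[0,1)$, independent of the $\mathbf W_i$. In the *planted case*,
$$y_i=\mathbf W_i^{\rm T}\boldsymbol\theta+e_i\pmod 1 .$$
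Here $\boldsymbol\theta\sim N(\mathbf 0,\gamma^2\mathbf I_m/m)$, each $e_i$ has density $\pi_a(e)=1+a(e-1/2)$ on $[0,1)$, and $\boldsymbol\theta$, the $e_i$ and the $\mathbf W_i$ are independent.

**PROPOSITION 2:** *Fix $\delta>0$ and an integer $\alpha\ge2$. Suppose that $m\le n$ and*
$$\eta:=\{m/(18n\gamma^2)\}^{1/2}\le n^{-\delta}.$$
*There is a randomized map from phase data to data $(\mathbf W_i,\mathbf Z_i)_{i\le n}$, running in time polynomial in $n$ and $p$, whose output is within $o(1)$ in total variation of*

*(i) a mixture of $n$-samples from $\mathcal N$ in the planted case, and from $\mathcal N_\alpha$ if $a\le\eta^{\alpha-1}$;*

*(ii) a mixture of $n$-samples from $\mathcal G(ca^2\eta^2)$ in the uniform case.*

When $a^2\le m/(2n)$ and $\gamma^2=\log n$, the two cases are statistically indistinguishable as $m\to\infty$. This gives the first barrier.

**THEOREM 3:** *Assume Conditions 1 and 2, and fix $\delta>0$.*

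*(a) If $n^{1/2}\le m\le n^{1-\delta}$, every test of $\mathcal N$ against $\mathcal G(r)$ has total error at least $1-o(1)$ when $r=c(m/n)^2/\log n$. The same holds for $\mathcal N_\alpha$ when $r=c\{m/(n\log n)\}^\alpha$.*

*(b) If $m\le n^{1-\delta}$, then*
$$\inf_{\check{\boldsymbol\Psi}}\mathcal R(\check{\boldsymbol\Psi})\ge c\big[\{\log(p)/n\}^{1/2}+(m/n)^2/\log n\big].$$

Theorems 2 and 3 determine the minimax risk up to logarithms. By part (a), the barrier near $n^{3/4}$ remains when the transformations have bounded second derivatives. Moreover, no fixed number of bounded derivatives restores the Gaussian range of $m$.

The second barrier is the case $a=1$. In the CLWE problem of dimension $d$ and noise level $\beta$, one observes independent pairs $(\mathbf w_i,y_i)$ with $\mathbf w_i\sim N(\mathbf 0,\mathbf I_d)$. The task is to decide whether the $y_i$ are uniform and independent of the $\mathbf w_i$, or
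$$y_i=d^{1/2}\mathbf w_i^{\rm T}\mathbf u+N(0,\beta^2)\pmod1$$
for one uniformly random unit vector $\mathbf u$. The advantage of an algorithm is the difference between its acceptance probabilities in the two cases. As usual in this literature, real numbers are handled to polynomially many bits and rounding is suppressed.

**CONDITION 3:** For every constant $B\ge1$, no randomized algorithm with running time polynomial in $d$ has advantage bounded away from zero, for all large $d$, on CLWE with $\beta=d^{-B}$.

Bruna et al. (2021) give a polynomial-time quantum reduction to CLWE from the worst-case lattice problems GapSVP and SIVP with polynomial approximation factors. It applies when their frequency parameter is at least $2d^{1/2}$, their noise parameter lies in $(0,1)$, and the ratio of the two is polynomially bounded. Here these parameters are $(2\pi d)^{1/2}$ and $(2\pi)^{1/2}d^{-B}$. Condition 3 therefore holds unless those lattice problems have polynomial-time quantum algorithms.

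**THEOREM 4:** *Assume Conditions 1–3 and fix $\delta>0$. Let $m$ and $p$ be polynomial-time computable functions of $n$, with $n^{1/2}\le m\le n$ and $p$ bounded by a polynomial in $n$. For every polynomial-time test of $\mathcal N$ against $\mathcal G(mn^{-1-\delta})$, the limit superior of the total error is at least one. Consequently, no polynomial-time estimator satisfies $\mathcal R(\check{\boldsymbol\Psi})\le mn^{-1-\delta}$ for all large $n$.*

For example, take $p=3$ and $m=\lceil n^{2/3}\rceil$. The risk $Cn^{-1/2}$ is attainable by Theorem 2. Under Condition 3, the best exponent attainable in polynomial time is $1/3$.

## 5. Discussion

The lower bounds pass to any larger model. They cover the formulation of Hu and Qiu (2023), in which errors and covariates are only uncorrelated. They also cover sparse regressions with $m$ active covariates among many, even if the active set is known.

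Under Condition 3, no polynomial-time first stage can therefore make a residual-rank test both uniformly valid and powerful at the root-$n$ scale, once the number of active covariates exceeds $n^{1/2}$ by a power of $n$. The least favourable margins vary with $n$, so this is consistent with limit theorems for a fixed smooth margin.

The upper bounds have narrower scope. They use Gaussian covariates, and they give rates rather than limit laws or efficient constants. A factor $\log^4n$ also separates the second terms in Theorems 2 and 3. Closing this gap and treating discrete covariates remain open.

## Supporting Information

In Appendices A and B we write $\mathbf W_i$ for $\boldsymbol\Gamma^{-1/2}\mathbf W_i$ and multiply all coefficient vectors by $\boldsymbol\Gamma^{1/2}$. Residuals are unchanged, and the covariates become standard normal.

### Appendix A. Proof of Proposition 1

**Part (a).** For $i\le N/2$ put $D_i=U_{2i,j}-U_{2i-1,j}$ and $\mathbf V_i=\mathbf W_{2i}-\mathbf W_{2i-1}$. Let $A_0$ be a large absolute constant. For small $c$ we have $A_0\epsilon<1$. Since $D_i$ has no atoms, there is $\varrho>0$ with $\mathbb P(|D_i|\le\varrho)=A_0\epsilon$.

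Let $I=\{i:|D_i|\le\varrho\}$. Because $n\epsilon\ge t$, Chernoff's inequality gives $|I|\ge A_0n\epsilon/14$ with probability at least $1-e^{-t}$.

Given the $D_i$, the $\mathbf V_i$ are independent $N(\mathbf 0,2\mathbf I)$. With probability at least $1-2e^{-t}$,
$$\Big|\sum_{i\notin I}{\rm sgn}(D_i)\mathbf V_i\Big|_2\le C_1n\epsilon,\qquad \inf_{|\mathbf v|_2=1}\sum_{i\in I}|\mathbf V_i^{\rm T}\mathbf v|\ge|I|-C_1n\epsilon,$$
where $C_1$ does not depend on $A_0$. The first inequality is a Gaussian norm bound. For the second, note that ${\rm E}|\mathbf V_i^{\rm T}\mathbf v|>1$. By symmetrization and contraction, the largest deviation of the sum from its mean has expectation at most $C(nm)^{1/2}$. This deviation is a $Cn^{1/2}$-Lipschitz function of standard normal variables, so Gaussian concentration applies.

Let $\boldsymbol\Delta=\widetilde{\boldsymbol\phi}_j-\boldsymbol\phi_j$. The difference $|D_i-x|-|D_i|$ is at least $|x|-2\varrho$ for $i\in I$, and at least $-{\rm sgn}(D_i)x$ otherwise. Optimality in (3.3) therefore gives
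$$0\ge(|I|-2C_1n\epsilon)|\boldsymbol\Delta|_2-2\varrho|I|.$$
For $A_0\ge56C_1$ this yields $|\boldsymbol\Delta|_2\le4\varrho=:\lambda$.

The squared $F$-masses of the intervals $(k\varrho,k\varrho+\varrho]$ sum to at most $\mathbb P(|D_i|\le\varrho)=A_0\epsilon$. Merging these intervals in groups of four proves (4.8).

**Part (b).** Let $\boldsymbol\Delta=\widehat{\boldsymbol\phi}{}^{(1)}_j-\boldsymbol\phi_j$.

*Rotation invariance.* The rule $\mathcal A$ receives a uniformly distributed orthonormal basis of the column space of $\mathbf W$, together with the projection of the error vector on the orthogonal complement. So the conditional law of $\mathbf W\boldsymbol\Delta$, given the design and the errors, depends on $\mathbf W$ only through its column space. For a fixed orthogonal $\mathbf Q$, replacing $\mathbf W$ by $\mathbf W\mathbf Q$ preserves both its law and its column space, and turns $\boldsymbol\Delta$ into $\mathbf Q^{\rm T}\boldsymbol\Delta$. Thus $\boldsymbol\Delta$ is rotation invariant.

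*Passing to the population.* We count the subsets of $2N$ points cut out by the sets in (3.4). By the bound on the number of faces of a hyperplane arrangement, the residuals have at most $(Cn^2)^m$ weak orderings as $\mathbf b$ varies. Likewise there are at most $(Cn)^m$ sign patterns as $\mathbf v$ varies. Given an ordering, $A$ selects at most $(2N+1)^{2m}$ subsets. Hence the shatter coefficient $\mathbb S$ satisfies $\log\mathbb S\le Cm\log n$.

The Vapnik–Chervonenkis relative deviation inequalities (Boucheron et al., 2005, Theorem 5.1) state the following. With probability at least $1-8e^{-t}$, both $(P-P_N)/P^{1/2}$ and $(P_N-P)/P_N^{1/2}$ are at most $2\{(\log\mathbb S+t)/N\}^{1/2}$ on every set in the class, where $P$ is the population law. Since $t\le3m$, it follows that $|P_N^{1/2}-P^{1/2}|\le C\epsilon$ uniformly.

The population version of $T$ vanishes at $\boldsymbol\phi_j$, so it is at most $C\epsilon$ at any minimizer of $T$.

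Assume $\lambda=|\boldsymbol\Delta|_2>0$, as otherwise there is nothing to prove, and take $\mathbf v=\boldsymbol\Delta$. A fresh residual is $V=U-\xi$, where $U\sim F$ and $\xi\sim N(0,\lambda^2)$ are independent. The signed measure $A\mapsto{\rm E}\{{\rm sgn}(\xi)\mathbb I(V\in A)\}$ has density
$$f^\circ(x)=\int{\rm sgn}(u-x)\varphi_{\lambda^2}(u-x)\,dF(u),\qquad |f^\circ|\le f_{\lambda^2}.$$
The bound on the population criterion gives, for every union $A$ of at most $m$ intervals,
$$\Big|\int_Af^\circ\Big|\le C\epsilon\,\mathbb P(V\in A)^{1/2}. \tag{A.1}$$

*Proof of (4.9).* For $A=(-\infty,x]$, the integral in (A.1) equals
$$\tfrac12{\rm E}\{F(x+|\xi|)-F(x-|\xi|)\}\ge c\{F(x+\lambda)-F(x)\}.$$
This proves (4.9). Splitting the line into intervals of length $s^{1/2}$, we deduce
$$\|f_s\|_\infty\le C\epsilon s^{-1/2}\qquad(0<s\le\lambda^2). \tag{A.2}$$

*Proof of (4.10).* The function $f^\circ$ is continuous because $F$ is, and its total variation is at most $4\varphi_{\lambda^2}(0)\le2/\lambda$. Partition the line into $m$ intervals, on each of which $f^\circ$ varies by at most $2/(m\lambda)$. On each interval, let $\psi$ equal the value of smallest modulus in the closure of the range of $f^\circ$. Then $|\psi|\le|f^\circ|$ and, since $\|f^\circ\|_1\le1$,
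$$\|f^\circ\|_2^2\le\int\psi f^\circ+2/(m\lambda).$$

Put $L=\|f_{\lambda^2}\|_\infty\le C\epsilon/\lambda$. Applying (A.1) to the sets $\{\psi>x\}$ and $\{\psi<-x\}$ gives
$$\int\psi f^\circ\le C\epsilon\int_0^L\mathbb P\{|\psi(V)|>x\}^{1/2}dx\le C\epsilon\big[L/n+\{\log(n)\,{\rm E}\psi(V)^2\}^{1/2}\big].$$
The last step is the Cauchy–Schwarz inequality on $[L/n,L]$ with weights $1/x$ and $x$. Since ${\rm E}\psi(V)^2\le L\|f^\circ\|_2^2$, solving the resulting quadratic inequality yields
$$\lambda\|f^\circ\|_2^2\le C(\epsilon^3\log n+1/m). \tag{A.3}$$

Let $\chi$ be the characteristic function of $F$. The Fourier transform of $f^\circ$ at $w$ has modulus $|\chi(w)|\,\mathsf D(\lambda|w|)$, where
$$\mathsf D(x)=2\int_0^\infty\sin(xu)\varphi(u)\,du=(2/\pi)^{1/2}\int_0^xe^{(u^2-x^2)/2}du .$$
The second form follows from $\mathsf D(0)=0$ and $\mathsf D'(x)=(2/\pi)^{1/2}-x\mathsf D(x)$. As $(u^2-x^2)/2\ge-x(x-u)$, we have
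$$\mathsf D(x)\ge(2/\pi)^{1/2}(1-e^{-x^2})/x\ge c\min(x,1/x).$$
Therefore
$$\int_0^{\lambda^2}sw^2e^{-sw^2}ds\le\min(\lambda^4w^2,w^{-2})\le C\lambda^2\mathsf D(\lambda|w|)^2 .$$
Multiply by $|\chi(w)|^2$ and integrate. By Plancherel's identity, the left side of (4.10) is at most $C\lambda^2\|f^\circ\|_2^2$. Now (A.3) completes the proof. ∎

### Appendix B. Proofs of Theorems 1 and 2

Fix the pair $(1,2)$ and $t\in[1,3n^{1/2}]$. All statements below hold on an event of probability at least $1-Ce^{-t}$.

For Theorem 1, take $\epsilon$ and $\lambda_j$ from Proposition 1(a).

For Theorem 2, we may assume $m\ge n^{1/2}$, since padding adds at most $C\log^3(n)/n$ to the bound. Take $\epsilon$ from Proposition 1(b), put $\boldsymbol\Delta_j^{(k)}=\widehat{\boldsymbol\phi}{}_j^{(k)}-\boldsymbol\phi_j$, and let $\lambda_j=\max_k|\boldsymbol\Delta_j^{(k)}|_2$. Then (4.9) and (4.10) hold at $\lambda_j$, and (4.9) implies (4.8).

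In both cases, every $\mathbf b$ used by the estimator has errors $\boldsymbol\Delta_j=\mathbf b_j-\boldsymbol\phi_j$ with $|\boldsymbol\Delta_j|_2\le\lambda_j$. If $\lambda_j=0$, coordinate $j$ is unperturbed and its error terms below are absent. Write $F_{j,s}$ and $f_{j,s}$ for the distribution function and density of $F_j*N(0,s)$.

**Step 1: sampling error and scale.** Given the fits, the third-part residuals are independent and identically distributed. Let $H^{\mathbf b}$ be their joint distribution function. Its margins are $F_{j,s_j}$, where $s_j=|\boldsymbol\Delta_j|_2^2$. Kiefer's (1961) inequality,
$$\mathbb P\{N^{1/2}\sup|\widehat H^{\mathbf b}-H^{\mathbf b}|>x\}\le Ce^{-x^2},$$
gives $\sup|\widehat H^{\mathbf b}-H^{\mathbf b}|\le C(t/n)^{1/2}$.

Let $\bar M(\mathbf b)$ be (3.5) at $r=\sigma_{12}$, with population distribution functions in place of empirical ones and with the same $g_1,g_2$. Copulas are Lipschitz, so
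$$|M(\sigma_{12};\mathbf b)-\bar M(\mathbf b)|\le C(t/n)^{1/2}. \tag{B.1}$$

By (4.8), every interval of length $\lambda_j$ has $F_j$-mass at most $C\epsilon^{1/2}$. Hence all the functions $F_{j,s}$ with $s\le\lambda_j^2$, and all the $\widehat F_j^{\mathbf b}$, are uniformly within $C\epsilon^{1/2}$ of $F_j$. For small $\epsilon$ they take values in $[0.2,0.8]$ on the support of $g_j$, and this support has $F_j$-mass at least $1/3$.

The support meets at most $\ell_j/\lambda_j+2$ of the intervals in (4.8). The Cauchy–Schwarz inequality gives $1/9\le C\epsilon(\ell_j/\lambda_j+2)$, so $\lambda_j\le C\epsilon\ell_j$.

Until the last paragraph of Step 3 the argument is deterministic, with expectations taken over fresh observations. Dividing $U_j$, $\boldsymbol\Delta_j$ and $\lambda_j$ by $\ell_j$ preserves $\bar M$ and (4.8)–(4.10). We may therefore assume that $g_j$ is a translate of $g$ and that $\lambda_j\le C\epsilon$.

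If $D$ is the difference of two independent draws from $F_j$, then $\|f_{j,s}\|_2^2={\rm E}\varphi_{2s}(D)$. Writing $\nu_k$ for the interval masses in (4.8), we obtain
$$\int_0^{\lambda_j^2}\|f_{j,s}\|_2^2ds\le\lambda_j{\rm E}e^{-D^2/(4\lambda_j^2)}\le\lambda_j\sum_{k,k'}\nu_k\nu_{k'}e^{-(|k-k'|-1)_+^2/4}\le C\lambda_j\epsilon\le C\epsilon^2. \tag{B.2}$$

**Step 2: the bias is $O(\epsilon^2)$.** Put $G_j(u)=\int_u^\infty g_j$ and
$$\Theta(s_1,s_2)=\iint\mathcal C_{\sigma_{12}}\{F_{1,s_1}(x_1),F_{2,s_2}(x_2)\}g_1(x_1)g_2(x_2)\,dx_1dx_2 .$$
Then
$$\bar M(\mathbf b)={\rm E}\{G_1(U_1-\xi_1)G_2(U_2-\xi_2)\}-\Theta(s_1,s_2),$$
where $(\xi_1,\xi_2)$ is centred Gaussian with covariances $\boldsymbol\Delta_j^{\rm T}\boldsymbol\Delta_l$ and is independent of $(U_1,U_2)$.

The NPN assumption gives ${\rm E}\{G_1(U_1)G_2(U_2)\}=\Theta(0,0)$. Odd moments of $(\xi_1,\xi_2)$ vanish, so Taylor's formula yields
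$${\rm E}\{G_1(U_1-\xi_1)G_2(U_2-\xi_2)\}=\Theta(0,0)+\sum_{j,l}a_{jl}\boldsymbol\Delta_j^{\rm T}\boldsymbol\Delta_l+O(\epsilon^4). \tag{B.3}$$
The coefficients $a_{jl}$ are symmetric, bounded by $C$, and do not depend on $\mathbf b$.

With one argument fixed and the index $j$ dropped, $\Theta$ has the form $\vartheta(s)=\int\Lambda(F_s)g$. The function $\Lambda$ and its first three derivatives are bounded by $C$ on $[0.2,0.8]$. The heat equation $\partial_sF_s=F_s''/2$ and integration by parts give
$$2\vartheta'(s)=\int\Lambda(F_s)g''-\int\Lambda''(F_s)f_s^2g. \tag{B.4}$$
Thus $|\vartheta'(s)|\le C(1+\|f_s\|_2^2)$. Since $\vartheta$ is continuous at zero, (B.2) gives $|\Theta(s_1,s_2)-\Theta(0,0)|\le C\epsilon^2$. Together with (B.1) and (B.3), this proves
$$|M(\sigma_{12};\widetilde{\boldsymbol\phi})|\le C\{(t/n)^{1/2}+m/n\}. \tag{B.5}$$

**Step 3: the bias is nearly quadratic.** This step concerns Theorem 2 only. Differentiating (B.4) and integrating by parts gives
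$$4\vartheta''(s)=\int\big(\Lambda g''''-\Lambda''f_s^2g''+\Lambda'''f_s^2f_s'g+2\Lambda''f_s'^2g+2\Lambda''f_sf_s'g'\big),$$
with $\Lambda$ and its derivatives evaluated at $F_s$. Hence
$$|\vartheta''(s)|\le C(1+\|f_s\|_2^2+\|f_s\|_4^4+\|f_s'\|_2^2).$$
By (A.2), $s\|f_s\|_4^4\le C\epsilon^2\|f_s\|_2^2$. Combining this with (B.2), (4.10) and $\lambda\le C\epsilon$, we get
$$\int_0^{\lambda^2}s|\vartheta''(s)|\,ds\le CR,\qquad R:=\epsilon^4\log n+\epsilon/m .$$
By Fubini's theorem,
$$|\vartheta(s)-\vartheta(0)-s\vartheta'(\lambda^2)|\le CR\qquad(0\le s\le\lambda^2). \tag{B.6}$$
Also, $\|f_s\|_2^2\le\|f_s\|_\infty$, so (A.2) and (B.4) give $\lambda^2|\vartheta'(\lambda^2)|\le C\epsilon^2$.

All derivatives of the copula up to order four are bounded on $[0.2,0.8]^2$. Applying (B.4) in both variables therefore gives
$$|\partial_{s_1}\partial_{s_2}\Theta|\le C(1+\|f_{1,s_1}\|_2^2)(1+\|f_{2,s_2}\|_2^2).$$
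By (B.2),
$$\Theta(s_1,s_2)=\Theta(s_1,0)+\Theta(0,s_2)-\Theta(0,0)+O(\epsilon^4).$$
With (B.3) and (B.6), this shows that
$$\bar M(\mathbf b)=\sum_{j,l}\kappa_{jl}\boldsymbol\Delta_j^{\rm T}\boldsymbol\Delta_l+O(R),\qquad|\kappa_{jl}|\lambda_j\lambda_l\le C\epsilon^2 .$$
The symmetric coefficients $\kappa_{jl}$ are the same for all three values of $\mathbf b$ in (3.6). Consequently
$$2\bar M(\bar{\boldsymbol\phi})-\tfrac12\bar M(\widehat{\boldsymbol\phi}{}^{(1)})-\tfrac12\bar M(\widehat{\boldsymbol\phi}{}^{(2)})=\sum_{j,l}\kappa_{jl}\boldsymbol\Delta_j^{(1){\rm T}}\boldsymbol\Delta_l^{(2)}+O(R).$$

The vector $\boldsymbol\Delta_j^{(1)}$ is rotation invariant and independent of $\boldsymbol\Delta_l^{(2)}$ before rescaling, and rescaling does not change the angle between them. By concentration on the sphere, the cosine of this angle has modulus at most $(2t/m)^{1/2}$ with probability at least $1-2e^{-t}$. The last sum is then bounded by $C\epsilon^2(t/m)^{1/2}$, which is at most $C(t/n)^{1/2}$ because $m\le n/\log^2n$. Since $\epsilon/m\le n^{-1/2}$, we conclude that
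$$|M_{\rm J}(\sigma_{12})|\le C\{(t/n)^{1/2}+(m/n)^2\log^3n\}. \tag{B.7}$$

**Step 4: inversion.** The derivative $\partial_r\mathcal C_r(x,y)$ is the bivariate normal density at $(\Phi^{-1}(x),\Phi^{-1}(y))$. It is Lipschitz and bounded away from zero for $x,y\in[0.2,0.8]$ and $|r|\le1-1/K$. So $M(r;\widetilde{\boldsymbol\phi})$ has derivative at most $-c$.

The same holds for $M_{\rm J}$, because the weights in (3.6) sum to one and all the $\widehat F_j^{\mathbf b}$ are within $C\epsilon^{1/2}=o(1)$ of $F_j$. Therefore
$$|\widetilde\sigma_{12}-\sigma_{12}|\le C|M(\sigma_{12};\widetilde{\boldsymbol\phi})|,\qquad|\widehat\sigma_{12}-\sigma_{12}|\le C|M_{\rm J}(\sigma_{12})|.$$

Let $E=|\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma|_\infty$. The true column $\boldsymbol\omega_j$ is feasible in (3.7), so $|\boldsymbol\Sigma\widehat{\boldsymbol\omega}_j-\mathbf e_j|_\infty\le2KE$. Multiplying by $\boldsymbol\Omega$ gives $|\widehat{\boldsymbol\omega}_j-\boldsymbol\omega_j|_\infty\le2K^2E$. As $\omega_{jj}\ge1$, it follows that $|\widehat{\boldsymbol\Psi}-\boldsymbol\Psi|_\infty\le CE$. The same argument applies to $\widetilde{\boldsymbol\Psi}$.

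Finally, take $t=2\log p+u$ in (B.5) and (B.7), apply a union bound over pairs, and integrate over $0\le u\le n^{1/2}$. The loss is bounded, so the remaining tail contributes at most $C\exp(-n^{1/2})$. This proves both theorems. ∎

### Appendix C. Proof of Proposition 2

Choose an integer $J\ge2$ with $\delta(J+1)\ge2$, so that $n\eta^{J+1}\to0$.

**Step 1: the ripple.** Consider piecewise polynomial functions $S\in C^\alpha[0,1]$ that vanish near both endpoints. Their moment vectors $(\int S,\dots,\int S^J)$ form a convex set, because two such functions can be compressed onto $[0,w]$ and $[w,1]$ and joined. The closure of this set contains $(x,\dots,x^J)$ for every real $x$.

The set contains the moment vector of $N(0,1)$. Otherwise a separating hyperplane would give a nonconstant polynomial that is everywhere at least its own Gaussian mean, which is impossible. Fix such an $S$. Its finitely many knots and coefficients satisfy polynomial conditions with rational coefficients, so they can be taken algebraic, and hence efficiently computable.

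Multiply $S$ by a small positive rational constant and extend it with period one. Then
$$2^k\|S^{(k)}\|_\infty\le1/10\qquad(0\le k\le\alpha).$$
For $Y$ uniform on $[0,1]$, the variable $S(Y)$ has the first $J$ moments of $N(0,v)$, where $v\in(0,1/100]$ is a constant. Put $\zeta=va^2\eta^2$.

**Step 2: a regression whose coefficient contains the secret.** Let $\nu=1/(18n)$, so that $\eta\boldsymbol\theta\sim N(\mathbf 0,\nu\mathbf I_m)$. In the uniform case, let $\boldsymbol\theta$ be an independent variable with the same law, used only in the analysis.

The $n\times m$ design $\mathbf W$ has operator norm at most $3n^{1/2}$, except with probability $e^{-n/2}$. On the exceptional event the map returns arbitrary data. Otherwise it draws, independently given the data,
$$\boldsymbol\phi_0\sim N(\mathbf 0,\nu\mathbf I_m),\qquad\boldsymbol\varepsilon_0\sim N(\mathbf 0,\mathbf I_n-2\nu\mathbf W\mathbf W^{\rm T}),$$
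and computes
$$\mathbf R=2\mathbf W\boldsymbol\phi_0+\boldsymbol\varepsilon_0,\qquad y_i'=y_i+\mathbf W_i^{\rm T}\boldsymbol\phi_0/\eta\pmod1 .$$

Define $\boldsymbol\phi=\boldsymbol\phi_0+\eta\boldsymbol\theta$ and $\mu_i=\mathbf W_i^{\rm T}\boldsymbol\phi$. The vector $\boldsymbol\phi_0-\eta\boldsymbol\theta$ is $N(\mathbf 0,2\nu\mathbf I_m)$ and independent of $\boldsymbol\phi$. Hence
$$R_i=\mu_i+\varepsilon_i,\qquad\boldsymbol\varepsilon=\mathbf W(\boldsymbol\phi_0-\eta\boldsymbol\theta)+\boldsymbol\varepsilon_0,$$
and $\boldsymbol\varepsilon\sim N(\mathbf 0,\mathbf I_n)$ given $(\mathbf W,\boldsymbol\phi)$.

The map also draws independent pairs $(Z_{i1},Z_{i2})$, standard bivariate normal with correlation $1/3$, and sets
$$x_i=R_i+\tfrac{\sqrt3}{2}(Z_{i1}+Z_{i2}).$$
Condition on $\mathbf W$, $\boldsymbol\phi$, $\boldsymbol\varepsilon$ and these pairs. The $y_i'$ are then independent. In the planted case $y_i'=\mu_i/\eta+e_i\pmod1$ with $e_i\sim\pi_a$. In the uniform case they are uniform.

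**Step 3: inserting the ripple.** For a phase $y$, define
$$k_y(z\mid x)=\varphi\{z-x+a\eta S(z/\eta-y)\}\{1+aS'(z/\eta-y)\}.$$
This is the density of the solution $z$ of
$$z+a\eta S(z/\eta-y)=x+N(0,1). \tag{C.1}$$
It has period one in $y$. Its average over a period is
$$\bar k(z\mid x)={\rm E}\varphi\{z-x+a\eta S(Y)\},$$
because the term containing $S'$ is the derivative of a periodic function. Taylor's formula in $L^1$ and the matching moments give
$$\|\bar k(\cdot\mid x)-\varphi_{1+\zeta}(\cdot-x)\|_1\le C\eta^{J+1}. \tag{C.2}$$

Consider the signed kernel
$$Q_y(z\mid x)=\varphi_{1+\zeta}(z-x)+a^{-1}\partial_yk_y(z\mid x),$$
which integrates to one in $z$. Periodicity and integration by parts give
$$\int_0^1Q_y\,dy=\varphi_{1+\zeta}(z-x),\qquad\int_0^1Q_{y+e}\,\pi_a(e)\,de=k_y+\varphi_{1+\zeta}(z-x)-\bar k. \tag{C.3}$$

We check that $Q_y$ is almost a probability density. With $u=z-x+a\eta S$,
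$$a^{-1}|\partial_yk_y|=|\eta S'(1+aS')\varphi'(u)+S''\varphi(u)|\le\tfrac1{10}(1+2\eta|u|)\varphi(u).$$
On the window $|z-x|\le1/\eta$ we have $\eta|u|\le2$ and $\varphi(u)\le e^{1/10}(1+\zeta)^{1/2}\varphi_{1+\zeta}(z-x)$. So $0\le Q_y\le2\varphi_{1+\zeta}(z-x)$ on the window. Outside it, Gaussian tails give $\int|Q_y|\le C\eta^{J+1}$.

The map draws $z_i$ from $Q_{y_i'}(\cdot\mid x_i)$, restricted to the window and normalized. Rejection sampling from $N(x_i,1+\zeta)$ accepts with probability $1/2+o(1)$, so stopping after $n$ attempts has an exponentially small effect. The map outputs the covariates $\mathbf W_i$ and the responses $Z_{i1}$, $Z_{i2}$, $Z_{i3}=z_i/2$. The remaining $p-3$ responses are independent standard normal variables.

Under the conditioning of Step 2, the $z_i$ are independent. By (C.2) and (C.3), their joint law is within $Cn\eta^{J+1}+o(1)=o(1)$ in total variation of
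$$\prod_ik_{\mu_i/\eta}(z_i\mid x_i)\quad\text{(planted case)},\qquad\prod_i\varphi_{1+\zeta}(z_i-x_i)\quad\text{(uniform case)}.$$

**Step 4: identifying the two laws.** Put $\boldsymbol\phi_3=\boldsymbol\phi/2$, $U_{i3}=(z_i-\mu_i)/2$, and $\boldsymbol\phi_j=\mathbf 0$ for $j\ne3$. Under either law, and given $\boldsymbol\phi$, the observations form an $n$-sample from (2.1) with errors independent of the covariates.

In the planted case, define $h_3(u)=u+a\eta S(2u/\eta)/2$. By (C.1),
$$2h_3(U_{i3})=\tfrac{\sqrt3}2(Z_{i1}+Z_{i2})+N(0,2).$$
In the uniform case,
$$2U_{i3}=\tfrac{\sqrt3}2(Z_{i1}+Z_{i2})+N(0,2+\zeta).$$
In both displays the last term is independent of $(Z_{i1},Z_{i2})$.

When that term has variance $2+w$, the right side has variance $4+w$. The precision matrix of the standardized latent triple has entries
$$\omega_{11}=\omega_{22}=\frac{24+9w}{8(2+w)},\qquad\omega_{12}=-\frac{3w}{8(2+w)},$$
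$$\omega_{13}=\omega_{23}=-\frac{\{3(4+w)\}^{1/2}}{2(2+w)},\qquad\omega_{33}=\frac{4+w}{2+w}.$$
For $0\le w\le1/100$ its columns have $\ell_1$ norm below $4$, and $\rho_{12}=w/(8+3w)$.

The planted case has $w=0$, so $\rho_{12}=0$. Also $\|h_3'-1\|_\infty\le1/10$ and $\|h_3^{(k)}\|_\infty\le a\eta^{1-k}$ for $2\le k\le\alpha$. This proves (i). The uniform case has Gaussian errors and $\rho_{12}\ge\zeta/9=va^2\eta^2/9$, which proves (ii). ∎

### Appendix D. Proofs of Theorems 3 and 4

**Proof of Theorem 3.** (a) Take $\gamma^2=\log n$ and $a^2\le m/(2n)$. Let $\mathcal L$ be the likelihood ratio of the planted case to the uniform case, and let $\boldsymbol\theta'$ be an independent copy of $\boldsymbol\theta$. The Fourier coefficients $c_k$ of $e-1/2$ on $[0,1)$ satisfy $c_0=0$ and $\sum|c_k|^2=1/12$. Under the uniform law,
$${\rm E}\mathcal L^2={\rm E}\Big(1+a^2\sum_{k\ne0}|c_k|^2e^{-2\pi^2k^2|\boldsymbol\theta-\boldsymbol\theta'|_2^2}\Big)^n .$$

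The variable $|\boldsymbol\theta-\boldsymbol\theta'|_2^2$ is distributed as $2\gamma^2\chi_m^2/m$. It is below $\gamma^2$ with probability at most $e^{-m/16}$. Therefore
$${\rm E}\mathcal L^2\le\exp(n^{1-2\pi^2})+\exp(m/24-m/16)\to1 .$$
So the two cases are within $o(1)$ in total variation.

Since $\eta^2=m/(18n\log n)\le n^{-\delta}$, Proposition 2 applies, and its two mixtures are also within $o(1)$ of each other. The choice $a^2=m/(2n)$ proves the first claim. The choice $a=\eta^{\alpha-1}$, for which $a^2\le\eta^2\le m/(2n)$, proves the second.

(b) An estimator gives the test $\mathbb I(\check\rho_{12}>r/2)$, whose total error is at most $4\mathcal R(\check{\boldsymbol\Psi})/r$ by Markov's inequality. For $m\ge n^{1/2}$, part (a) therefore gives the second term of the bound. For smaller $m$, that term is dominated by the first.

For the first term, take zero coefficients and Gaussian errors. Compare $\boldsymbol\Sigma=\mathbf I$ with the $p(p-1)/2\ge3$ matrices in which a single pair has correlation $r=c\{\log(p)/n\}^{1/2}$. Their partial correlation matrices are $r$-separated in maximum norm, and each Kullback–Leibler divergence from the identity model is at most $nr^2$. Fano's inequality (Tsybakov, 2009, Theorem 2.5) gives risk at least $cr$. ∎

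**Proof of Theorem 4.** Suppose that a polynomial-time test has total error at most $1-c_0$ for all large $n$, where $c_0>0$. Fix an integer $B>\max(2,1/\delta)$. Given a CLWE instance of dimension $d$ and noise level $\beta=d^{-B-1}$, take $n=d^B$ samples. Then $d<m$. We convert the instance to the phase problem with $a=1$ and $\gamma^2=2d$.

Draw $\varrho^2\sim\gamma^2\chi_m^2/m$. Except with probability $e^{-m/16}$, we have $\varrho^2\ge d$. Then perform three operations.

1. Append $m-d$ independent standard normal coordinates to each $\mathbf w_i$.
2. Add $(\varrho^2-d)^{1/2}w_{i,d+1}$ and an independent $e_i\sim\pi_1$ to $y_i$, modulo one.
3. Apply one uniformly distributed orthogonal matrix to all the extended vectors $\mathbf w_i$.

The uniform case remains uniform. In the other case, the new secret has norm $\varrho$ and uniform direction, and it is independent of the rotated covariates. Apart from the exceptional event, its law is $N(\mathbf 0,\gamma^2\mathbf I_m/m)$.

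The density $\pi_1$ has total variation $2$ as a function on the circle. Convolving it with $N(0,\beta^2)$ thus changes it by at most $2\beta$ in $L^1$. The converted data are therefore within $n\beta+e^{-m/16}=o(1)$ of the planted case.

Here $\eta^2=m/(36nd)\le n^{-1/B}$, so Proposition 2 applies. Its separation $c\eta^2=cmn^{-1-1/B}$ exceeds $mn^{-1-\delta}$ for large $n$. Applying that map and then the test solves CLWE with advantage at least $c_0-o(1)$, in time polynomial in $d$. This contradicts Condition 3.

Finally, suppose that a polynomial-time estimator has risk at most $mn^{-1-\delta}$ for all large $n$. As in the proof of Theorem 3(b), it gives a test of $\mathcal N$ against $\mathcal G(mn^{-1-\delta/2})$ with total error at most $4n^{-\delta/2}$. This contradicts the first assertion applied with $\delta/2$. ∎
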